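# A Short Proof of Geometric Ergodicity for Mixtures of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short, self-contained proof of the main stability theorem of Zeevi, Meir and Adler for mixtures of autoregressions with state dependent weights (MixAR models). One fixed function is subtracted from the $d$-step transition density at every state, including the states where the difference can be negative. The signed remainder is a strict contraction. The stationary distribution is then the sum of a geometric series, which also gives its uniqueness and the rate of convergence. No ergodic theorem for Markov chains is used. Their first order stability criterion and their approximation theorem follow in a paragraph each.

KEY WORDS: MixAR models, geometric ergodicity, Harris' theorem, signed kernels, Neumann series.

AMS 2020 Subject Classifications: Primary 62M10; Secondary 60J05.

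## 1 Introduction

The subject of this note is the MixAR$(m,d)$ process of Zeevi, Meir and Adler [16]. For a real valued series $X_t$, put $\mathbf Y_t=(X_t,\ldots,X_{t-d+1})$. At time $t$ a label $I_t\in\{1,\ldots,m\}$ is drawn, equal to $j$ with conditional probability $g_j(\mathbf Y_{t-1})$ given the past, and

$$X_t=\boldsymbol\theta_j^T\mathbf Y_{t-1}+\theta_{j,0}+\varepsilon_t^{(j)}\qquad\text{if } I_t=j. \tag{1.1}$$

Here $\boldsymbol\theta_j=(\theta_{j,1},\ldots,\theta_{j,d})$, and the noise variables at time $t$ are independent of $I_t$ and of the past. When the $g_j$ are indicator functions, (1.1) is a threshold autoregression.

The main theorem of [16], Theorem 3.2 both there and here, gives a condition for geometric ergodicity for arbitrary $m$ and $d$. Its original proof expands products of random companion matrices, bounds them by powers of one matrix, and applies the spectral radius formula. It then calls on a lemma of Tjøstheim [15] and on the drift criterion of Meyn and Tweedie [9], which supplies the stationary distribution and the convergence. Later stability results for mixtures of this kind include [3, 14].

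The shortest complete proof that we can assemble from the literature takes a drift inequality of the type used for threshold models [4, 1] and feeds it into an elementary proof of Harris' theorem. There are two such proofs to compare with, and both estimate the *difference of two distributions*. Hairer and Mattingly [5] contract a Lipschitz seminorm defined on pairs of states, and identify its dual with a weighted variation distance. Cañizo and Mischler [2] split a measure of zero mass into its positive and negative parts, prove a local coupling lemma, and combine this with the drift. Both then construct the stationary law from a Cauchy sequence.

The proof below needs no pairs of states, duality lemma or coupling lemma. Its one estimate is an integral bound at a *single* starting point, after which the stationary law can be written down.

Several ingredients are borrowed. Tuning the constant in a weight "constant plus Lyapunov function", and treating large and small states separately, comes from [5]. The series for the stationary law is classical under Doeblin's condition, and rank one deflation is a familiar device for matrices. Subtracting a minorizing measure *on a small set only* gives the non-negative residual kernel of Nummelin [12]; see also Kartashov [8] and Hervé and Ledoux [6, 7]. The mass removed at each step then depends on the current distribution, which leads to renewal or spectral arguments for convergence.

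Our contribution, which we have not found in earlier proofs, is to subtract the measure *everywhere* and give up positivity. The mass removed is then constant, and the drift pays for the negative part.

Section 2 fixes the model and states the approximation theorem. Section 3 states the stability theorems, and the Appendix contains the proofs.

## 2 The MixAR model

As in [16], the $\varepsilon_t^{(j)}$ are $N(0,\sigma_j^2)$ with $\sigma_j>0$, and

$$g_j(\mathbf x)=\frac{\exp(\mathbf a_j^T\mathbf x+b_j)}{\sum_{k=1}^m\exp(\mathbf a_k^T\mathbf x+b_k)}. \tag{2.1}$$

Writing $\phi$ for the Gaussian density, the density of $X_t$ given $\mathbf Y_{t-1}=\mathbf x$ is

$$p(u\mid\mathbf x)=\sum_{j=1}^m g_j(\mathbf x)\,\phi(u;\boldsymbol\theta_j^T\mathbf x+\theta_{j,0},\sigma_j).$$

Let $P$ be the transition kernel of the Markov chain $\mathbf Y_t$. For $\mathbf x=(x_0,\ldots,x_{1-d})$ and $\mathbf y=(x_d,\ldots,x_1)$, the measure $P^d(\mathbf x,d\mathbf y)$ has density

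$$p_d(\mathbf x,\mathbf y)=\prod_{t=1}^d p(x_t\mid x_{t-1},\ldots,x_{t-d}), \tag{2.2}$$

which is positive and jointly continuous.

The one step predictor of the model is $f_m(\mathbf x)=\sum_j g_j(\mathbf x)(\boldsymbol\theta_j^T\mathbf x+\theta_{j,0})$. The following is Theorem 2.1 of [16], without the assumption made there that $\mu$ has a bounded continuous density.

**Theorem 2.1** *Let $X_t$ be any strictly stationary process with $\mathbb E|X_t|^q<\infty$, where $1\le q<\infty$. Let $\mu$ be the law of $\mathbf Y_t$ and let $f(\mathbf x)=\mathbb E[X_t\mid\mathbf Y_{t-1}=\mathbf x]$. For each $\epsilon>0$ there are an $m$ and a stationary* MixAR$(m,d)$ *process whose predictor satisfies $\|f-f_m\|_{L^q(\mu)}<\epsilon$.*

## 3 Stationarity and ergodicity

We call the model *geometrically ergodic* if $P$ has exactly one invariant probability measure $\pi$, and there are $M<\infty$ and $r>1$ such that

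$$\sup_{B\in\mathcal B(\mathbb R^d)}|P^t(\mathbf x,B)-\pi(B)|\le M(1+\|\mathbf x\|_\infty)\,r^{-t},\qquad \mathbf x\in\mathbb R^d,\ t\ge0. \tag{3.1}$$

This is the conclusion in [16], with the dependence on the starting point made explicit.

For $d=1$ the slopes $\theta_j$ and the parameters $a_j$ are scalars. Let $J_-$ and $J_+$ be the sets of indices at which $a_j$ is smallest and largest, respectively.

**Theorem 3.1** *A* MixAR$(m,1)$ *model is geometrically ergodic if $\theta_i<1$, $\theta_j<1$ and $\theta_i\theta_j<1$ for all $i\in J_-$ and $j\in J_+$.*

In [16] the components are ordered so that $a_1\le\cdots\le a_m$, and the condition is imposed only for $i=1$, $j=m$. The two statements agree when $J_-$ and $J_+$ are singletons, as the proof there tacitly assumes. With ties, that single pair does not suffice (Remark A.1).

The main theorem covers every $d$. Put $\alpha_k=\max_j|\theta_{j,k}|$ for $k=1,\ldots,d$.

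**Theorem 3.2** *A* MixAR$(m,d)$ *model is geometrically ergodic if every zero of*

$$\mathcal P(z)=z^d-\sum_{k=1}^d\alpha_kz^{d-k}$$

*has modulus less than one.*

## A Proofs of Theorems

Both stability theorems rest on the next proposition. Its statement is a known case of Harris' theorem, and the simplification lies in its proof. The whole proof of Theorem 3.2 consists of this proposition and one further paragraph.

**Proposition A.1** *Let $V:\mathbb R^d\to[0,\infty)$ be continuous, with $V(\mathbf 0)=0$ and $V(\mathbf x)\to\infty$ as $\|\mathbf x\|_\infty\to\infty$. Suppose that, for some $\lambda\in[0,1)$ and $C>0$,*

$$\int p_d(\mathbf x,\mathbf y)V(\mathbf y)\,d\mathbf y\le\lambda V(\mathbf x)+C,\qquad\mathbf x\in\mathbb R^d. \tag{A.1}$$

*Then $P$ has exactly one invariant probability measure $\pi$, and (3.1) holds with $V(\mathbf x)$ in place of $\|\mathbf x\|_\infty$.*

**Proof:** We subtract a fixed function from $p_d$, sum a geometric series, and read off the conclusions.

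*Step 1: The signed remainder.* Put $\gamma=(1+\lambda)/2$, $R=4C/(\gamma-\lambda)$, and

$$h(\mathbf y)=\min_{V(\mathbf x)\le R}p_d(\mathbf x,\mathbf y),\qquad s(\mathbf x,\mathbf y)=p_d(\mathbf x,\mathbf y)-h(\mathbf y).$$

The minimum is over a compact set, so $h$ is positive and continuous. Since $h\le p_d(\mathbf 0,\cdot)$, we have $0<\int h\le1$ and $\int hV\le C$. Hence there is an $L\ge C$ for which the weight $W=L+V$ satisfies $\int hW=2C$.

If $V(\mathbf x)\le R$ then $|s|=p_d-h$, and in any case $|s|\le p_d+h$. So (A.1) gives

$$\int|s(\mathbf x,\mathbf y)|W(\mathbf y)\,d\mathbf y\le
\begin{cases}L+\lambda V(\mathbf x)-C,&V(\mathbf x)\le R,\\ L+\lambda V(\mathbf x)+3C,&V(\mathbf x)>R.\end{cases}$$

In the second case $4C\le(\gamma-\lambda)V(\mathbf x)$. Thus, with $\rho=\max(1-C/L,\gamma)<1$, we have for every $\mathbf x$

$$\int|s(\mathbf x,\mathbf y)|W(\mathbf y)\,d\mathbf y\le L-C+\gamma V(\mathbf x)\le\rho W(\mathbf x). \tag{A.2}$$

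*Step 2: The series.* For a finite signed measure $\eta$, put $\|\eta\|_W=\int W\,d|\eta|$, and let $\eta S$ be the signed measure with density $\int s(\mathbf x,\cdot)\,\eta(d\mathbf x)$. By (A.2) and Fubini's theorem, $\|\eta S\|_W\le\rho\|\eta\|_W$.

Let $\nu$ be the measure with density $h$. Every probability measure $\eta$ satisfies $\eta P^d=\nu+\eta S$. Iterating from $\eta=\delta_{\mathbf x}$,

$$P^{nd}(\mathbf x,\cdot)=\nu+\nu S+\cdots+\nu S^{n-1}+\delta_{\mathbf x}S^n .$$

Since $\|\nu S^k\|_W\le2C\rho^k$, the series $\pi=\sum_{k\ge0}\nu S^k$ converges absolutely, and

$$\|P^{nd}(\mathbf x,\cdot)-\pi\|_W\le\rho^n\Big(W(\mathbf x)+\frac{2C}{1-\rho}\Big). \tag{A.3}$$

*Step 3: The conclusions.* As $W\ge L$, (A.3) gives convergence in total variation, so $\pi$ is a probability measure. By bounded convergence, $\eta P^{nd}(B)\to\pi(B)$ for every probability measure $\eta$ and Borel set $B$. In particular, no probability measure other than $\pi$ can be invariant. Letting $n\to\infty$ in $(\delta_{\mathbf x}P^{nd})P=(\delta_{\mathbf x}P)P^{nd}$ gives $\pi P=\pi$.

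Finally, for $t=nd+k$ with $0\le k<d$,

$$|P^t(\mathbf x,B)-\pi(B)|=\Big|\int P^k(\mathbf y,B)\,\big[P^{nd}(\mathbf x,d\mathbf y)-\pi(d\mathbf y)\big]\Big|\le\frac1L\|P^{nd}(\mathbf x,\cdot)-\pi\|_W .$$

By (A.3), the required bound holds with $r=\rho^{-1/d}$. ■

**Proof of Theorem 3.1:** We use the piecewise linear test function of [13, 16]. The inequalities $\theta_i\theta_j<1$ allow us to choose $c>0$ with $-\theta_i<c$ for all $i\in J_-$ and $-c\theta_j<1$ for all $j\in J_+$. Put

$$V(x)=\max(x,-cx),\qquad \lambda=\max_{i\in J_-,\,j\in J_+}\max(\theta_i,\,-\theta_i/c,\,\theta_j,\,-c\theta_j)\in[0,1).$$

Since $V$ is subadditive,

$$\mathbb E[V(X_1)\mid X_0=x]\le\sum_k g_k(x)V(\theta_kx)+\max_k\mathbb E\,V(\theta_{k,0}+\varepsilon_1^{(k)}).$$

Let $x\ge0$. For $k\in J_+$ we have $V(\theta_kx)\le\lambda V(x)$. For $k\notin J_+$, (2.1) shows that $g_k(x)$ decays exponentially as $x\to\infty$, so $g_k(x)V(\theta_kx)$ is bounded on $[0,\infty)$. The same two statements hold for $x\le0$ with $J_-$ in place of $J_+$. This proves (A.1), and Proposition A.1 applies. ■

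**Remark A.1** To see why ties matter, take $m=2$, $a_j=b_j=0$, $\sigma_j=1$, $\theta_1=1/2$ and $\theta_2=-4$. Then $\theta_1$, $\theta_2$ and $\theta_1\theta_2$ are all less than one. The labels are i.i.d. and independent of the noise. Given the labels, $X_t$ is Gaussian with standard deviation at least $\prod_{k=2}^t|\theta_{I_k}|$. This tends to infinity almost surely, because $\mathbb E\log|\theta_{I_1}|=\frac12\log2>0$. Hence $P^t(x,B)\to0$ for every $x$ and every bounded $B$, and there is no invariant probability measure.

**Proof of Theorem 3.2:** The real polynomial $\mathcal P$ is monic and has no zero in $[1,\infty)$, so $\mathcal P(1)>0$. That is, $\lambda=\sum_k\alpha_k<1$. Put $V(\mathbf x)=\|\mathbf x\|_\infty$ and $Z_t=\max_j|\theta_{j,0}+\varepsilon_t^{(j)}|$. Whichever label is drawn, (1.1) gives $|X_t|\le\lambda V(\mathbf Y_{t-1})+Z_t$. Starting from $\mathbf Y_0=\mathbf x$, induction yields

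$$|X_t|\le\lambda V(\mathbf x)+Z_1+\cdots+Z_t,\qquad t\ge1,$$

since the bounds at earlier times give $V(\mathbf Y_{t-1})\le V(\mathbf x)+Z_1+\cdots+Z_{t-1}$. The coordinates of $\mathbf Y_d$ are $X_d,\ldots,X_1$, and therefore

$$V(\mathbf Y_d)\le\lambda V(\mathbf x)+Z_1+\cdots+Z_d .$$

Taking expectations gives (A.1) with $C=d\,\mathbb EZ_1$, and Proposition A.1 applies. ■

**Remark A.2** This proof works equally well with $\lambda=\max_j\sum_{k=1}^d|\theta_{j,k}|$, so it is enough that this quantity be less than one. That is the condition of Chan and Tong [4] for threshold models. It is strictly weaker than the hypothesis of Theorem 3.2, as $\boldsymbol\theta_1=(0.9,0)$, $\boldsymbol\theta_2=(0,0.9)$ shows.

Theorem 3.2 also holds for arbitrary Borel weights $g_j$, and for any integrable i.i.d. noise sequences whose densities are bounded away from zero on bounded intervals. In that case $p_d$ is bounded away from zero on bounded sets, and in Step 1 we take $h$ to be a small multiple of the indicator of the unit cube. The only properties of $h$ used were $\int h>0$ and $0\le h\le p_d(\mathbf x,\cdot)$ for $V(\mathbf x)\le R$.

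**Proof of Theorem 2.1:** We use the known fact that normalized Gaussian kernels of equal width are logit weights (cf. [11], and [10] for approximation on compact sets).

By Jensen's inequality $f\in L^q(\mu)$, so there is a bounded continuous $u$ with $\|f-u\|_{L^q(\mu)}<\epsilon/2$. Let $\mathbf z_1,\mathbf z_2,\ldots$ be dense in $\mathbb R^d$. For $j\le m$ take

$$\mathbf a_j=2m\mathbf z_j,\quad b_j=-m\|\mathbf z_j\|_2^2,\quad\boldsymbol\theta_j=\mathbf 0,\quad\theta_{j,0}=u(\mathbf z_j),\quad\sigma_j=1 .$$

By Theorem 3.2 this model has a stationary version. Its predictor $f_m(\mathbf x)$ is the average of the $u(\mathbf z_j)$ with weights proportional to $\exp(-m\|\mathbf x-\mathbf z_j\|_2^2)$.

Fix $\mathbf x$ and $\delta>0$. For large $m$, one of $\mathbf z_1,\ldots,\mathbf z_m$ lies within $\delta$ of $\mathbf x$. The points at distance at least $2\delta$ then have total weight at most $me^{-3m\delta^2}$, which tends to zero. Since $u$ is bounded and continuous, $f_m\to u$ pointwise and boundedly, and hence in $L^q(\mu)$. ■

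## References

[1] An, H.Z. and Huang, F.C. (1996) The geometrical ergodicity of nonlinear autoregressive models. *Statist. Sinica*, **6**, 943–956.

[2] Cañizo, J.A. and Mischler, S. (2023) Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. *J. Funct. Anal.*, **284**, 109830. arXiv:2110.09650.

[3] Carvalho, A.X. and Skoulakis, G. (2005) Ergodicity and existence of moments for local mixtures of linear autoregressions. *Statist. Probab. Lett.*, **71**, 313–322.

[4] Chan, K.S. and Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Adv. Appl. Probab.*, **17**, 666–678.

[5] Hairer, M. and Mattingly, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, Basel, 109–117. arXiv:0810.2777.

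[6] Hervé, L. and Ledoux, J. (2020) $V$-geometrical ergodicity of Markov kernels via finite-rank approximations. *Electron. Commun. Probab.*, **25**, no. 23.

[7] Hervé, L. and Ledoux, J. (2023) Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. *Electron. Commun. Probab.*, **28**, no. 58.

[8] Kartashov, N.V. (1996) *Strong Stable Markov Chains*. VSP, Utrecht.

[9] Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. Springer, London.

[10] Nguyen, H.D., Lloyd-Jones, L.R. and McLachlan, G.J. (2016) A universal approximation theorem for mixture-of-experts models. *Neural Computation*, **28**, 2585–2593.

[11] Nguyen, H.D., Nguyen, T., Chamroukhi, F. and McLachlan, G.J. (2021) Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. *J. Stat. Distrib. Appl.*, **8**, no. 13.

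[12] Nummelin, E. (1984) *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, Cambridge.

[13] Petruccelli, J.D. and Woolford, S.W. (1984) A threshold AR(1) model. *J. Appl. Probab.*, **21**, 270–286.

[14] Saikkonen, P. (2007) Stability of mixtures of vector autoregressions with autoregressive conditional heteroskedasticity. *Statist. Sinica*, **17**, 221–239.

[15] Tjøstheim, D. (1990) Non-linear time series and Markov chains. *Adv. Appl. Probab.*, **22**, 587–611.

[16] Zeevi, A.J., Meir, R. and Adler, R.J. (2000) Non-linear models for time series using mixtures of autoregressive models. Preprint, October 24, 2000.
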